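# What an Adaptive Network Agrees On: Boundedness, Asymptotic Phase and Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed adaptive scheme of Imran, Chen, Zhu and Fu achieves consensus on a directed graph without a reference model. Its residual uncertainty is square integrable, which removes disagreement but does not bound the agreed motion. We ask whether this motion approaches a trajectory of the uncertainty-free network. The graph is fixed, and the agents share a single-input linear model with matched uncertainty whose regressors depend on a scalar output. For a minimal, Lyapunov stable model, we prove that all solutions are bounded for all continuous regressors if and only if the system matrix is nonsingular. The bound is quadratic in the initial estimation error, and this exponent is sharp. The same condition characterizes convergence to a nominal trajectory for all analytic regressors. No excitation is assumed. For the second-order network of the original scheme, we settle the question for all values of the model parameters. In particular, harmonic oscillators always have a limiting amplitude, but their phase can diverge for regressors of any finite smoothness.

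## I. Introduction

A leaderless consensus protocol determines both whether the agents agree and what they agree on. In a linear multi-agent system (MAS) without uncertainty, a weighted average of the states follows the open-loop agent dynamics, and all agents converge to it. Under adaptive control, the estimation errors act on this average, and the coupling does nothing to restore it.

One line of research controls the agreed motion by adding dynamics to the controller. For Lagrangian agents, integral action yields explicit consensus values [2], and a virtual leader yields a prescribed oscillation [3]. In model reference adaptive consensus, each agent tracks its own linear reference model [4], [5]. These designs require a leader or controller states beyond the parameter estimates.

Another line obtains exponential convergence from excitation. The classical hypothesis is persistent excitation [6]. It can be verified for suitable regressors along a recurrent orbit [7], or replaced by finite excitation if data are stored [8]. In a leaderless network, however, the orbit is itself a product of the adaptation. It may collapse or escape, so its excitation cannot be assumed. Without excitation, adaptive loops can have degenerate limits [9], [10].

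The scheme of [1], based on immersion and invariance [11], stores only the parameter estimates. It is motivated by a virtual copy of the nominal network, which the agents are expected to approach. What is proved in [1] is that the disagreement vanishes. Whether the agents approach a nominal trajectory, or even stay bounded, is not addressed there or, to our knowledge, elsewhere.

In this paper we show that the answer depends on whether the neutral modes oscillate. An integrator can accumulate a square integrable residual forever. An oscillator could do the same by resonance, but a large oscillation sweeps the argument of every regressor across a fixed interval, and each sweep reduces the estimation error. At amplitude $\rho$, the reduction is only guaranteed to be a fraction of order $1/\rho$. We show that this is enough to bound the total drift. For minimal, Lyapunov stable agents of any order, the result is a necessary and sufficient condition (Theorem 3.1). For the second-order agents of [1], it leads to a classification of all parameter values (Theorem 4.1). Proposition 4.1 shows that the bound is sharp and that the phase can be lost without analyticity.

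## II. Preliminaries and Motivating Examples

Consider the agents
$$\dot x_i=Ax_i+B\,[u_i+\zeta_i(y_i)w_i],\qquad y_i=Cx_i,\qquad i=1,\dots,n,\tag{1}$$
where $x_i\in\mathbb R^l$, $u_i,y_i\in\mathbb R$ and $CB=1$. The parameter $w_i\in\mathbb R^{m_i}$ is constant and unknown. The regressor $\zeta_i:\mathbb R\to\mathbb R^{1\times m_i}$ is known and continuous, and it may be unbounded. For a graph Laplacian $L$ and a gain $K$, the nominal network is
$$\dot\tau_i=f_i(\tau):=A\tau_i-BK\sum_k L_{ik}\tau_k.\tag{2}$$

If the graph has a directed spanning tree, choose $r\ge0$ with $r^{\mathsf T}L=0$ and $r^{\mathsf T}\mathbf 1=1$. Choose $W$ and $U$ with $\begin{bmatrix}r^{\mathsf T}\\W\end{bmatrix}^{-1}=[\mathbf 1\;\;U]$, and set $J=WLU$. The following assumption says that (2) achieves consensus.

**Assumption 1.** The graph has a directed spanning tree, and $\bar A=I\otimes A-J\otimes BK$ is Hurwitz.

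The controller of [1] is
$$u_i=-K\sum_kL_{ik}x_k-\zeta_i(y_i)\mu_i,\qquad \mu_i=\hat w_i-\beta_i(y_i),\qquad \dot{\hat w}_i=-\lambda_i\zeta_i^{\mathsf T}(y_i)Cf_i(x),\tag{3}$$
where $\lambda_i>0$ and $\beta_i'=-\lambda_i\zeta_i^{\mathsf T}$. With the estimation error $z_i=w_i-\mu_i$, the closed loop is
$$\dot x_i=f_i(x)+Bd_i,\qquad \dot z_i=-\lambda_i\zeta_i^{\mathsf T}(y_i)d_i,\qquad d_i=\zeta_i(y_i)z_i.\tag{4}$$
Hence
$$\tfrac{d}{dt}\|z_i\|^2=-2\lambda_id_i^2.\tag{5}$$
Solutions of (4) need not be unique, and our statements apply to each of them.

**Remark 2.1.** The scheme itself forces the regressor to have a scalar argument. For a term $B\zeta_i(x_i)w_i$, the design in [1] requires $\partial\beta_i/\partial x_i=-\lambda_i\zeta_i^{\mathsf T}B^{\mathsf T}$. Then $\beta_i$, and hence $\zeta_i$, depends only on $B^{\mathsf T}x_i$. Up to a rescaling of $\lambda_i$, this is (1) and (3) with $C=B^{\mathsf T}/\|B\|^2$.

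We write $\|\cdot\|_I$ for the $L^2$ norm on an interval $I$. The letter $c$ denotes positive constants that may depend on the system, including its regressors, but not on the solution unless stated. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. A matrix $A$ is *Lyapunov stable* if $e^{At}$ is bounded for $t\ge0$, and *hyperbolic* if it has no eigenvalue on the imaginary axis.

The average $x_o=(r^{\mathsf T}\otimes I)x$ and the disagreement $\delta=(W\otimes I)x$ satisfy
$$\dot x_o=Ax_o+Br^{\mathsf T}d,\qquad \dot\delta=\bar A\delta+(W\otimes B)d,\qquad x=\mathbf 1\otimes x_o+(U\otimes I)\delta.\tag{6}$$

**Definition 2.1.** A solution of (4) *recovers the nominal motion* if $x(t)-\tau(t)\to0$ for some solution $\tau$ of (2).

The first lemma collects what follows from (5) alone. Its consensus part is essentially the result of [1].

**Lemma 2.1.** *Under Assumption 1, every solution of (4) extends to $[0,\infty)$. It satisfies $\|d\|_{[0,\infty)}\le c\|z(0)\|$, $\delta\in L^2$, $\delta\to0$ and $\sup\|\delta\|\le c(\|x(0)\|+\|z(0)\|)$. If $A$ is hyperbolic, every solution recovers the nominal motion.*

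*Proof:* By (5), $z$ is bounded and $d$ has the stated bound. So $x$ solves a linear equation with an $L^2$ input and cannot escape in finite time. The convolution of two $L^2$ functions is bounded and tends to zero. Since $\bar A$ is Hurwitz, the claims on $\delta$ follow.

If $A$ is hyperbolic, its Green's function decays exponentially in both time directions. Its convolution with $Br^{\mathsf T}d$ solves the $x_o$-equation and tends to zero. The difference between $x_o$ and this convolution solves $\dot\tau_o=A\tau_o$. ∎

Thus recovery means that $x_o-\tau_o\to0$ for some solution of $\dot\tau_o=A\tau_o$. Counterexamples can be built from a single agent. If
$$\dot x=Ax+B\zeta(Cx)z,\qquad \dot z=-\zeta^{\mathsf T}(Cx)\zeta(Cx)z,\tag{7}$$
then $x_i=x$, $z_i=\sqrt{\lambda_i}\,z$ solves (4) with $\zeta_i=\zeta/\sqrt{\lambda_i}$, on any graph. Two examples show what can go wrong.

**Example 2.1.** Let $\dot p=v$, $\dot v=-v+\zeta z$ and $\dot z=-\zeta^2z$, with $\zeta=v-3v^2$. Every nominal trajectory comes to rest. Where $v>0$, we can use $p$ as time:
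$$\frac{dv}{dp}=-1+(1-3v)z,\qquad \frac{dz}{dp}=-v(1-3v)^2z.$$
The point $(0,1)$ is a stable node with eigenvalues $(-3\pm\sqrt5)/2$, and both eigenvectors are transverse to $v=0$. An open set of orbits approaches it within $v>0$, with $v\asymp e^{-\nu p}$ and $\nu=(3-\sqrt5)/2$. On these orbits, $p(t)\sim\nu^{-1}\log t$. If this agent is the only root of a network, all agents follow it to infinity. Convergence to a degenerate equilibrium from an open set also occurs in [10].

**Example 2.2.** Let $\dot p=v$, $\dot v=-p+\zeta z$ and $\dot z=-\zeta^2z$, with $\zeta=v/(1+E^2)$ and $E=(p^2+v^2)/2$. This regressor depends on the position, so it lies outside (1), but (5) still holds. The quantity $z+\arctan E$ is conserved. If $z(0)>\pi/2$, then $z$ stays above a positive constant, and $\dot E=v^2z/(1+E^2)\ge0$. By LaSalle's principle, $E\to\infty$ unless $E(0)=0$. So (5) alone does not bound even a harmonic oscillator.

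## III. Recovery by Self-Excitation

For $0<a\le\infty$, let $S_i(a)$ be the span of the vectors $\zeta_i^{\mathsf T}(s)$ with $s\in\mathbb R$ and $|s|\le a$. Let $\Pi_i$ be the orthogonal projection onto $S_i(a)$. We call a time interval $I$ *$a$-exciting* if, for every $i$,
$$y_i(I)\supset[-a,a]\qquad\text{and}\qquad \zeta_i^{\mathsf T}(y_i(t))\in S_i(a)\ \text{ for all }t\in I.$$

The key estimate measures how much is learned in one sweep, as a function of its speed. The proof freezes the parameter, as in the classical excitation argument [6]. It then sums the losses as in Łojasiewicz's finite-length argument (see [12]).

**Lemma 3.1.** *Fix $a,T>0$. Suppose that the intervals $I_k=[t_0+kT,t_0+(k+1)T]$, $0\le k<N$, are $a$-exciting. Let $M\ge1$ satisfy $|\dot y_i|\le M+|d_i|$ on their union and $\|d\|^2_{[0,\infty)}\le M$. Put $Z_k=\|\Pi_iz_i(t_0+kT)\|$ and $D_k=\|d_i\|_{I_k}$. Then*
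$$Z_k\le c\sqrt M\,D_k,\qquad Z_{k+1}^2\le\Big(1-\frac1{cM}\Big)Z_k^2,\qquad \sum_{k<N}D_k\le c\sqrt M\,Z_0,\tag{8}$$
*where $c$ depends only on $a$, $T$, $\zeta_i$ and $\lambda_i$.*

*Proof:* Drop the index $i$. On these intervals, $\Pi z$ satisfies the same equation as $z$, with the same $d$. So we may assume $z\in S(a)$. By (5),
$$Z_k^2-Z_{k+1}^2=2\lambda D_k^2.\tag{9}$$

Choose a subinterval $I'\subset I_k$ on which $y$ crosses $[-a,a]$ without leaving it. Let $\bar z$ be the value of $z$ at the start of $I'$. Put $\bar d=\zeta(y)\bar z$, $\bar D=\|\bar d\|_{I'}$ and $\bar\zeta=\max_{|s|\le a}\|\zeta(s)\|$. On $I'$ we have $\|z-\bar z\|\le\lambda\bar\zeta\sqrt T D_k$. Hence
$$\bar D\le(1+\lambda\bar\zeta^2T)D_k.$$

The form $\int_{-a}^a(\zeta(s)\bar z)^2ds$ is positive definite on $S(a)$. So, for some $\kappa_0>0$,
$$\kappa_0\|\bar z\|^2\le\int_{I'}\bar d^{\,2}|\dot y|\,dt\le M\bar D^2+\bar\zeta\,\|\bar z\|\,\bar D\sqrt M.$$
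This gives $\|\bar z\|\le c\sqrt M D_k$. Since $Z_k^2\le\|\bar z\|^2+2\lambda D_k^2$, the first inequality in (8) follows. The second then follows from (9).

Finally, (9) and the first inequality give
$$\lambda D_k^2\le Z_k(Z_k-Z_{k+1})\le c\sqrt M D_k(Z_k-Z_{k+1}).$$
Thus $D_k\le c\sqrt M(Z_k-Z_{k+1})$, and the sum telescopes. ∎

We next show that oscillation produces exciting intervals. Let $A$ be Lyapunov stable and nonsingular, and let $(C,A)$ be observable. Write $x_o=\xi+\xi_s$, where $\xi$ is the spectral component for the imaginary eigenvalues and $\xi_s$ is the stable component. On the subspace containing $\xi$, choose a norm $|\cdot|$ that $e^{At}$ preserves. We call $\rho=|\xi|$ the *amplitude*.

For a unit vector $\xi$ in this subspace, $Ce^{As}\xi$ is a nonzero trigonometric polynomial without constant term. It has zero mean and positive mean square, so it takes both signs on $s\ge0$. By compactness of the unit sphere, there are $T,\epsilon>0$ such that its range on $[0,T]$ contains $[-\epsilon,\epsilon]$ for every such $\xi$.

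Define
$$e(t)=c_0\Big(\sup_{t'\ge t}\big(\|\delta(t')\|+\|\xi_s(t')\|\big)+\|d\|_{[t,\infty)}\Big).$$
As in Lemma 2.1, $e$ decreases to zero and $e(0)\le c(\|x(0)\|+\|z(0)\|)$. For a sufficiently large constant $c_0$, (6) gives
$$|y_i(t+s)-Ce^{As}\xi(t)|\le e(t),\qquad 0\le s\le T,\tag{10}$$
$$|\rho(t')-\rho(t)|\le c\int_t^{t'}\|d\|\,ds,\qquad |\dot y_i|\le c\,(\rho+e(0))+|d_i|.\tag{11}$$
In particular,
$$\epsilon\rho(t)\ge a+e(t)\quad\Longrightarrow\quad y_i([t,t+T])\supset[-a,a]\ \text{ for all } i.\tag{12}$$

The next lemma shows that the amplitude cannot keep passing through a range in which there is excitation.

**Lemma 3.2.** *In this setting, under Assumption 1, consider a bounded solution. Let $\rho^*>0$ be a limit point of $\rho(t)$ as $t\to\infty$. Suppose there are $a,b>0$ such that $[t,t+T]$ is $a$-exciting for every large $t$ with $|\rho(t)-\rho^*|\le b$. Then $\Pi_iz_i$ and $d$ decay exponentially, $\rho\to\rho^*$, and the nominal motion is recovered exponentially.*

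*Proof:* By (11), one value of $M$ serves for the whole solution. Take a large $t_0$ with $|\rho(t_0)-\rho^*|\le b/2$, so that $I_0$ is exciting. Suppose that $I_0,\dots,I_{N-1}$ are exciting. The first and third inequalities in (8), together with (11), give
$$|\rho(t_0+NT)-\rho(t_0)|\le cM\|d\|_{[t_0,\infty)}.$$
For $t_0$ large, the right side is at most $b/2$, independently of $N$. Hence $I_N$ is exciting, and by induction all the intervals are.

By (8), $\Pi_iz_i$ decays exponentially, and so does $d_i=\zeta_i(y_i)\Pi_iz_i$. By (6), $\delta$ and $\xi_s$ decay exponentially, and $e^{-At}\xi(t)$ converges exponentially. ∎

**Theorem 3.1 (Recovery and Drift).** *Consider (4) under Assumption 1, with $(A,B,C)$ minimal and $A$ Lyapunov stable.*

*(i) If $\det A\ne0$, then for any continuous regressors, every solution satisfies*
$$\sup_{t\ge0}\|x(t)\|\le c\,\big(1+\|x(0)\|+\|z(0)\|^2\big).\tag{13}$$

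*(ii) If $\det A\neq0$ and the regressors are real analytic, every solution recovers the nominal motion. Either $x\to0$, or $x$ converges exponentially to a nonzero synchronous nominal oscillation. In the second case, $\mu_i\to w_i$ exponentially for each agent whose regressor entries are linearly independent functions.*

*(iii) If $\det A=0$, there are bounded, real analytic, scalar regressors for which (4) has an unbounded solution. This solution does not recover the nominal motion.*

*Proof:* (i) The spaces $S_i(a)$ are nested and finite dimensional, so we can fix a finite $a$ with $S_i(a)=S_i(\infty)$ for all $i$. Put
$$\rho_*=\max\{\rho(0),\,(a+e(0))/\epsilon\}\le c\,(1+\|x(0)\|+\|z(0)\|).$$
By (12), $[t,t+T]$ is $a$-exciting whenever $\rho(t)\ge\rho_*$.

Let $\bar\rho=\rho(t_1)$ be the maximum of $\rho$ over a finite horizon, and suppose that $\bar\rho>\rho_*$. Let $t_0$ be the last time before $t_1$ at which $\rho=\rho_*$. Divide $[t_0,t_1]$ into intervals of length $T$ and a shorter remainder. Lemma 3.1 applies to the full intervals with
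$$M=c\,(1+\bar\rho+\|z(0)\|^2).$$
The remainder contributes at most $c\|z(0)\|$ to $\int\|d\|\,dt$. Hence (8) and (11) give
$$\bar\rho\le\rho_*+c\|z(0)\|\big(1+\sqrt{\bar\rho}+\|z(0)\|\big).$$
By Young's inequality, $\bar\rho\le c(1+\|x(0)\|+\|z(0)\|^2)$, independently of the horizon. Since $\|x\|\le c(\rho+e(0))$, (13) follows.

(ii) If a vector $\bar z$ is orthogonal to $S_i(a)$, the analytic function $\zeta_i(s)\bar z$ vanishes on an interval, and hence everywhere. So $S_i(a)=S_i(\infty)$ for every $a>0$.

If $\rho\to0$, then $x\to0$. Otherwise, by (i), $\rho$ has a finite limit point $\rho^*>0$. By (12), Lemma 3.2 applies with $b=\rho^*/2$ and $a=\epsilon\rho^*/4$. If the entries of $\zeta_i$ are independent, then $\Pi_i=I$, so $z_i\to0$ exponentially.

(iii) We choose the trajectory first and the regressor afterwards. Write $C(sI-A)^{-1}B=Q(s)/P(s)$, where $P$ is the characteristic polynomial of $A$. Then $P(0)=0$, and $Q(0)\ne0$ by minimality. In controller canonical form, every smooth function $q$ defines a trajectory $x=(q,\dot q,\dots,q^{(l-1)})$. Its input is $d=P(\frac d{dt})q$ and its output is $y=Q(\frac d{dt})q$.

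Take $q(t)=\operatorname{arsinh}(\varepsilon t)$ for $t\in\mathbb R$, with $0<\varepsilon<1$. Then $\dot q>0$, $\dot q\in L^2(\mathbb R)$ and $|q^{(k+1)}|\le c_k\varepsilon^k\dot q$. Therefore $|d|\le c\dot q$ and $\dot y=Q(0)\dot q\,(1+O(\varepsilon))$. For small $\varepsilon$, the map $t\mapsto y(t)$ is an analytic diffeomorphism of $\mathbb R$. Define
$$z(t)=\Big(1+2\int_t^\infty d^2\,ds\Big)^{1/2},\qquad \zeta(y(t))=\frac{d(t)}{z(t)}.$$
The function $\zeta$ is bounded and analytic on $\mathbb R$. Moreover, $\zeta z=d$ and $\dot z=-d^2/z=-\zeta^2z$. Thus $(x,z)$ is an unbounded solution of (7). All solutions of (2) are bounded, so recovery fails. ∎

One additional estimate per agent prevents the escape in (iii). The designer can append the entry $1$ to each regressor, with true parameter zero.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, suppose that each continuous regressor $\zeta_i$ has an entry identically equal to $1$. Then (13) holds even if $\det A=0$.*

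*Proof:* The corresponding component of $z_i$ has derivative $-\lambda_id_i$, so $|\int_0^td_i\,ds|\le c\|z(0)\|$. By (6), the spectral component of $x_o$ in $\ker A$ is bounded by $c(\|x(0)\|+\|z(0)\|)$. Include this component in $\xi_s$. Now $e$ need not tend to zero, but the proof of (i) uses only $e(t)\le e(0)$ and the bound on $e(0)$. ∎

## IV. Network of Second-Order Uncertain Dynamics

We now consider the agents of [1],
$$\dot p_i=v_i,\qquad \dot v_i=\alpha_1p_i+\alpha_2v_i+\zeta_i(v_i)w_i+u_i,\tag{14}$$
with $y_i=v_i$, $K=[\gamma_1\;\;\gamma_2]$ and $x_o=(p_o,v_o)$. For a graph with a spanning tree, gains satisfying Assumption 1 exist by [1, Lemma 4.1]. The triple $(A,B,C)$ is minimal exactly when $\alpha_1\ne0$.

**Theorem 4.1.** *Consider (14) with the controller (3), under Assumption 1.*

*(i) Let $\alpha_1>0$, or let $\alpha_1<0$ and $\alpha_2\neq0$. For any continuous regressors, every solution recovers the nominal motion.*

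*(ii) Let $\alpha_1=-\omega^2<0$ and $\alpha_2=0$. For any continuous regressors, (13) holds and $\rho=(\omega^2p_o^2+v_o^2)^{1/2}$ has a limit $\rho_\infty$. There is a set $\mathcal E\subset(0,\infty)$ of at most $\sum_im_i$ points, determined by the regressors, such that recovery holds whenever $\rho_\infty\notin\mathcal E$. Every solution recovers the nominal motion if all regressors are analytic, or if all $m_i=1$.*

*(iii) Let $\alpha_1=0$. There are bounded, analytic, scalar regressors for which some solution does not recover the nominal motion.*

*In particular, recovery holds for all analytic regressors and all initial conditions if and only if $\alpha_1\ne0$.*

*Proof:* (i) The matrix $A$ is hyperbolic, so Lemma 2.1 applies.

(ii) Rescale time, $p_i$, $z_i$ and the gains so that $\omega=1$. The velocities and regressors are unchanged. Theorem 3.1 gives (13) and the analytic case. In (10) we may take $T=2\pi$, and the sinusoid $Ce^{As}\xi(t)$ then has range exactly $[-\rho(t),\rho(t)]$.

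Let $\mathcal E$ be the set of points $a>0$ at which $\sum_i\dim S_i(a)$ is not locally constant. This function is nondecreasing and integer valued, so $\mathcal E$ has at most $\sum_im_i$ points.

Suppose that $\rho$ has a limit point $\rho^*\notin\mathcal E\cup\{0\}$. Choose $b>0$ so that all the $S_i$ are constant on $[\rho^*-2b,\rho^*+2b]\subset(0,\infty)$, and put $a=\rho^*-2b$. If $|\rho(t)-\rho^*|\le b$ and $e(t)\le b$, then (10) gives
$$[-a,a]\subset v_i([t,t+T])\subset[-\rho^*-2b,\rho^*+2b].$$
So $[t,t+T]$ is $a$-exciting. Lemma 3.2 gives $\rho\to\rho^*$ and exponential recovery.

Otherwise, the limit set of $\rho$ is a connected subset of the finite set $\mathcal E\cup\{0\}$, and hence a single point. If that point is $0$, then $x\to0$.

It remains to treat the case in which all $m_i=1$ and $\rho_\infty>0$. For large $t$, write $v_o+\mathrm jp_o=\rho e^{\mathrm j\theta}$, where $\mathrm j=\sqrt{-1}$. Then
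$$\dot\rho=r^{\mathsf T}d\,\cos\theta,\qquad \dot\theta=1-p_o\,r^{\mathsf T}d/\rho^2.\tag{15}$$
It suffices to show that $\int^\infty p_od_i\rho^{-2}dt$ converges for each $i$.

Put $G(v)=\int_0^v\zeta_i(s)\,ds$ and $h=G(v_i)z_i$. The scalar $z_i$ is monotone and $|z_i|$ is nonincreasing. For large $t$, the velocity $v_i$ vanishes somewhere in $[t-T,t]$. Therefore
$$|h(t)|\le\int_{t-T}^t|d_i|\,|\dot v_i|\,ds\le c\|d_i\|_{[t-T,t]},$$
where $c$ may depend on the solution. Thus $h\in L^2$ and $h\to0$.

By Lemma 2.1, $\dot v_i=-p_o+\ell$ with $\ell\in L^2$. Differentiating $h$ gives
$$p_od_i=-\dot h+G(v_i)\dot z_i+\ell d_i.$$
The last two terms are in $L^1$. The integral of $\dot h\rho^{-2}$ converges after an integration by parts, because $h\to0$ and $h,\dot\rho\in L^2$. Hence $\theta(t)-t$ converges, which proves recovery.

(iii) If $\alpha_2=0$, apply the construction of Theorem 3.1(iii) to the scalar system $\dot v=d$. It makes $v_o$ unbounded, whereas the nominal average velocity is constant.

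If $\alpha_2\ne0$, take $\zeta(v)=\sin v+k\sin^2v$ in (7), with $k\alpha_2>2\sqrt{|\alpha_2|}$. Where $v>0$,
$$\frac{dv}{dp}=\alpha_2+z\,\frac{\zeta(v)}v,\qquad \frac{dz}{dp}=-z\,\frac{\zeta(v)^2}v.$$
This vector field extends analytically to $v=0$ and has the equilibrium $(0,-\alpha_2)$. The characteristic polynomial there is $s^2+k\alpha_2s-\alpha_2$. Its roots are real, distinct and nonzero, and the smaller root $s_-$ is negative. The eigenvector for $s_-$ is $(1,s_-+k\alpha_2)$.

The stable or strong stable manifold therefore contains an orbit that tends to the equilibrium within $v>0$ as $p\to\infty$. Along it, $t=\int dp/v\to\infty$. So $v\to0$ and $p\to\infty$. A solution of $\dot\tau_o=A\tau_o$ whose velocity tends to zero has bounded position, so recovery fails. ∎

The next result shows that the exponent in (13) cannot be lowered, and that the set $\mathcal E$ cannot be dispensed with. The proof is in the Appendix. We write $s_+=\max\{s,0\}$.

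**Proposition 4.1.** *Let $\alpha_1=-1$ and $\alpha_2=0$, and let Assumption 1 hold.*

*(a) Take $\zeta_i(v)=\lambda_i^{-1/2}v(1+v^2)^{-3/4}$. For every large $N$, there is a solution with $\|x(0)\|+\|z(0)\|\le cN$ and $\rho_\infty\ge N^2/(c\log^2N)$.*

*(b) Suppose that $r_1,r_2>0$, and let $m\ge2$ be an integer. Take the $C^{m-1}$ regressors*
$$\zeta_1(v)=(v-1)_+^m,\qquad \zeta_2(v)=\big[\,1\quad -(v-1)_+^{m+1}\,\big],\qquad \zeta_i=0\ \ (i>2).$$
*For a nonempty open set of initial conditions, $\rho\to1$ while the phase in (15) satisfies*
$$t-\theta(t)\asymp t^{(2m-2)/(4m+1)}\qquad(t\to\infty).$$
*These solutions do not recover the nominal motion.*

**Remark 4.1.** In (b), one agent feeds the oscillation and the other drains it. Their effects on the amplitude balance, but the second agent acts with a phase shift. By (15) and $d\in L^2$, the phase deviation is $o(\sqrt t)$ whenever $\rho_\infty>0$. The exponents in (b) approach this limit as $m\to\infty$.

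**Remark 4.2.** The recovered trajectory generally differs from the nominal trajectory with the same initial state. For a harmonic oscillator in (7) with $\omega=1$ and $\zeta(v)=v$, the quantity $\rho^2+2z$ is conserved. If $\rho(0)>0$, Theorem 3.1(ii) then gives $\rho_\infty^2=\max\{0,\rho(0)^2+2z(0)\}$. Thus both alternatives of that theorem occur.

## V. The Six-Agent Example

The network simulated in [1] has six agents, with $\alpha_1=-1$, $\alpha_2=0$, $\gamma_1=15$ and $\gamma_2=1.7$. As noted there, these gains make $\bar A$ Hurwitz. The regressors are
$$\zeta_1=\zeta_2=\zeta_3=v^3,\qquad \zeta_4=\zeta_5=1,\qquad \zeta_6=[\,v^3\;\;1\;\;v\,].$$
Four of them are unbounded, so the example lies outside the boundedness hypothesis of [1, Section IV].

Theorem 3.1 applies to it for all parameters, all initial conditions and all $\lambda_i>0$. Every solution is bounded. Either all agents come to rest at the origin, or there are $\rho_\infty>0$ and $\phi$ such that
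$$p_i(t)-\rho_\infty\sin(t+\phi)\to0,\qquad v_i(t)-\rho_\infty\cos(t+\phi)\to0,\qquad \mu_i(t)\to w_i$$
exponentially for every $i$. In the second case, the network identifies all eight unknown parameters without any external signal.

## VI. Conclusion

We have determined when the adaptive scheme of [1] preserves the nominal collective motion, for minimal Lyapunov stable agents of any order and for the whole second-order family (14). Oscillatory modes generate enough excitation to keep the network bounded. With analytic regressors, they also force convergence to a nominal trajectory. An integrator mode can drift to infinity.

Two cases are not decided here. One is that of higher-order agents with both neutral and growing modes. The other is whether the phase drift of Proposition 4.1(b) can occur with $C^\infty$ regressors.

## VII. Appendix

*Proof of Proposition 4.1(a):* Use (7) with $\zeta(v)=v(1+v^2)^{-3/4}$, and start from $z=N$, $\rho=4\pi N$, $\theta=0$. Since $|\zeta|\le1$, $v\zeta(v)\ge0$ and $0<z\le N$, (15) gives
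$$0\le\dot\rho\le N,\qquad \tfrac12\le\dot\theta\le\tfrac32.$$
Let $\rho_k$ and $z_k$ be the values at $\theta=2\pi k$. A turn lasts at most $4\pi$, so $\rho_k\le\rho\le2\rho_k$ during turn $k$.

During that turn, $\zeta^2\le(1+\rho_k^2\cos^2\theta)^{-1/2}$, and hence $\int\zeta^2dt\le c\log\rho_k/\rho_k$. For large $N$,
$$z_k-z_{k+1}\le c\,z_k\log\rho_k/\rho_k\le z_k/2.$$
Where $\cos\theta\ge1/2$, we have $\zeta\ge\rho_k^{-1/2}/c$. Thus $\rho_{k+1}-\rho_k\ge z_k\rho_k^{-1/2}/c$, and
$$\sqrt{\rho_{k+1}}-\sqrt{\rho_k}\ge z_k/(c\rho_k).$$

By (13), $\rho_\infty\le cN^2$, so the last inequality forces $z_k\to0$. Summing over the turns gives
$$N=\sum_k(z_k-z_{k+1})\le c\sqrt{\rho_\infty}\,\log\rho_\infty\le c\sqrt{\rho_\infty}\,\log N.\qquad∎$$

*Proof of Proposition 4.1(b):* Write $z_1=b_1$ and $z_2=(b_0,b_2)$. Put $\psi_1=(v_1-1)_+^mb_1$ and $\psi_2=(v_2-1)_+^{m+1}b_2$. Then $d_1=\psi_1$, $d_2=b_0-\psi_2$, and
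$$\dot b_0=-\lambda_2d_2,\qquad \dot b_1=-\lambda_1(v_1-1)_+^{2m}b_1,\qquad \dot b_2=\lambda_2(v_2-1)_+^{m+1}d_2.$$
The vector $\eta=(\delta,b_0)$ obeys a Hurwitz linear system with inputs $\psi_1,\psi_2$. In a quadratic Lyapunov norm, for some $\nu>0$,
$$\tfrac d{dt}|\eta|\le-\nu|\eta|+c(|\psi_1|+|\psi_2|).\tag{16}$$

Define
$$\Xi=v_o+\mathrm jp_o+\frac{r_2b_0}{\lambda_2+\mathrm j}=(1+s)e^{\mathrm j\vartheta},\qquad \kappa=\frac{r_2(1+\mathrm j\lambda_2)}{1+\lambda_2^2}.$$
Then $v_i=\operatorname{Re}\Xi+O(|\eta|)$. Differentiation gives $\dot\Xi=\mathrm j\Xi+r_1\psi_1-\kappa\psi_2$, that is,
$$\dot s+\mathrm j(1+s)(\dot\vartheta-1)=e^{-\mathrm j\vartheta}(r_1\psi_1-\kappa\psi_2).\tag{17}$$

*An invariant region.* Let $t_k$ be the time at which $\vartheta=(2k-1)\pi$, and let a subscript $k$ denote values at $t_k$. Put
$$g_q=\int_{\mathbb R}(1-u^2/2)_+^q\,du,\qquad c_1=r_1g_m,\qquad c_2=g_{m+1}\operatorname{Re}\kappa,\qquad R_k=\frac{c_1b_{1,k}}{c_2s_k}.$$
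For a small $\varepsilon>0$, we prove by induction that
$$0<b_{1,k}\le\varepsilon,\qquad \tfrac14\le R_k\le4,\qquad \tfrac12\le b_{2,k}\le2,\qquad |\eta_k|\le s_k^{m+1}.\tag{18}$$
We start at $t_0=0$, with strict inequalities in (18) and $|b_{2,0}-1|<1/4$. The constants below are independent of $k$ and $\varepsilon$.

Assume (18) up to index $k$, and write $\sigma=s_k\asymp b_{1,k}$. On $[t_k,t_k+7]$, as long as $|s|\le2\sigma$, $|\eta|\le\sigma$ and $|b_2|\le3$, we have
$$(v_i-1)_+=O(\sigma),\qquad \psi_1,\psi_2=O(\sigma^{m+1}).$$
By (16) and (17), the quantities $s-\sigma$, $\eta$ and $\dot\vartheta-1$ are then $O(\sigma^{m+1})$. Also $\dot b_1/b_1=O(\sigma^{2m})$ and $\dot b_2=O(\sigma^{2m+2})$. For small $\varepsilon$, the three provisional bounds therefore persist on the whole interval, and $t_{k+1}$ lies in it.

On $[t_k,t_{k+1}]$, put $\varphi=\vartheta-2k\pi\in[-\pi,\pi]$. Then
$$v_i-1=(1+\sigma)\cos\varphi-1+O(\sigma^{m+1}).$$
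This is positive only for $|\varphi|=O(\sqrt\sigma)$, where it equals $\sigma-\varphi^2/2+O(\sigma^2)$. Consequently,
$$\int_{t_k}^{t_{k+1}}(v_i-1)_+^q\,dt=g_q\,\sigma^{q+1/2}(1+O(\sigma)),\qquad q\in\{m,m+1,2m\},$$
and $e^{-\mathrm j\vartheta}=1+O(\sqrt\sigma)$ wherever $\psi_1$ or $\psi_2$ is nonzero. Integrating over the turn gives
$$s_{k+1}-s_k=c_2\sigma^{m+3/2}\big(R_k-b_{2,k}+O(\sqrt\sigma)\big),\tag{19}$$
$$t_{k+1}-t_k-2\pi=g_{m+1}\operatorname{Im}\kappa\;b_{2,k}\,\sigma^{m+3/2}+O(\sigma^{m+2}),\tag{20}$$
$$b_{1,k}-b_{1,k+1}\asymp\sigma^{2m+3/2},\qquad |b_{2,k+1}-b_{2,k}|\le c\,\sigma^{2m+2}.\tag{21}$$

We now check (18) at index $k+1$. The variable $b_1$ stays positive and decreases. By (21), the total change in $b_2$ up to $t_{k+1}$ is at most $c(b_{1,0}-b_{1,k+1})\le c\varepsilon$. By (16) and (19),
$$|\eta_{k+1}|\le e^{-6\nu}\sigma^{m+1}+O(\sigma^{m+3/2})\le s_{k+1}^{m+1}.$$
Finally, (19) and (21) give
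$$R_{k+1}=R_k\Big[1-c_2\sigma^{m+1/2}\big(R_k-b_{2,k}+O(\sqrt\sigma)\big)\Big].$$
Thus $R_k$ changes by a small amount at each step, decreases if $R_k\ge3$, and increases if $R_k\le1/3$. It stays in $[1/4,4]$, which completes the induction.

*The drift.* By (18) and (21), $b_{1,k}-b_{1,k+1}\asymp b_{1,k}^{2m+3/2}$. Hence $s_k\asymp b_{1,k}\asymp k^{-2/(4m+1)}$. Since $\operatorname{Im}\kappa>0$, summing (20) gives
$$t_k-2\pi k\asymp k^{(2m-2)/(4m+1)}\qquad(k\to\infty).$$
We also have $s\to0$ and $b_0\to0$. So $\rho\to1$, and $\theta-\vartheta\to0$ for a suitable branch of $\theta$. This proves the stated rate.

The continuous phase lag is unbounded, so $e^{-\mathrm jt}(v_o+\mathrm jp_o)$ has no limit and recovery fails. The admissible initial data form a nonempty open subset of the section $\vartheta=-\pi$, which is transverse to the flow. Their trajectories therefore fill an open set of initial conditions. ∎

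## References

[1] I. H. Imran, Z. Chen, L. Zhu, and M. Fu, "A distributed adaptive scheme for multi-agent systems," arXiv:1904.11137, 2019.

[2] H. Wang, "Consensus of networked mechanical systems with communication delays: A unified framework," *IEEE Trans. Autom. Control*, vol. 59, no. 6, pp. 1571–1576, 2014.

[3] H. Wang, "Similarity decomposition approach to oscillatory synchronization for multiple mechanical systems with a virtual leader," arXiv:1402.7305, 2014.

[4] J. Mei, "Distributed consensus for multiple Lagrangian systems with parametric uncertainties and external disturbances under directed graphs," arXiv:1907.10897, 2019.

[5] J. Mei, W. Ren, and Y. Song, "A unified framework for adaptive leaderless consensus of uncertain multiagent systems under directed graphs," *IEEE Trans. Autom. Control*, vol. 66, no. 12, 2021.

[6] B. D. O. Anderson, "Exponential stability of linear equations arising in adaptive identification," *IEEE Trans. Autom. Control*, vol. 22, no. 1, pp. 83–88, 1977.

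[7] C. Wang and D. J. Hill, "Learning from neural control," *IEEE Trans. Neural Netw.*, vol. 17, no. 1, pp. 130–146, 2006.

[8] A. Parikh, R. Kamalapurkar, and W. E. Dixon, "Integral concurrent learning: Adaptive control with parameter convergence without PE or state derivatives," arXiv:1512.03464, 2015.

[9] M. Krstić, "Invariant manifolds and asymptotic properties of adaptive nonlinear stabilizers," *IEEE Trans. Autom. Control*, vol. 41, no. 6, pp. 817–829, 1996.

[10] S. Townley, "An example of a globally stabilizing adaptive controller with a generically destabilizing parameter estimate," *IEEE Trans. Autom. Control*, vol. 44, no. 11, pp. 2238–2241, 1999.

[11] A. Astolfi and R. Ortega, "Immersion and invariance: A new tool for stabilization and adaptive control of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 48, no. 4, pp. 590–606, 2003.

[12] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, pp. 531–547, 2005.
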